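# How Many Layers Do Hierarchically-Structured Concepts Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch and Mallmann-Trenn showed that a spiking network with $\ell$ layers can robustly recognize a concept hierarchy with $\ell$ levels. They asked whether $\ell$ layers are necessary when the number of neurons per layer is limited, and gave a lower bound for $\ell=2$. We answer the question for every $\ell$. Suppose that each layer has $n$ neurons, and that the fractions of sub-concepts that force and forbid recognition differ by $\gamma$ and are bounded away from $0$ and $1$. Then the optimal number of layers is

$$\Theta\left(\min\left\{\ell,\ 1+\frac{\ell\log(2/\gamma)}{\log\log n}\right\}\right).$$

When the two fractions coincide, we also find the leading constant.

The lower bound holds for all excitatory networks, with arbitrary monotone activation functions and unlimited precision. It rests on a nearly optimal depth hierarchy theorem, which improves the 1991 bound of Håstad and Goldmann even for threshold gates. The same analysis shows that, for small $\gamma$, every depth-optimal network mirrors the hierarchy, with level $j$ concepts represented in layer $j$. Finally, limited inhibition does not change the order of the answer, while unlimited inhibition gives constant depth if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.

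**Keywords:** Hierarchical Concepts, Robust Recognition, Spiking Neural Networks, Monotone Networks, Depth Hierarchy

## 1 Introduction

Why should a network that recognizes structured objects be deep, and why should its layers follow the structure of those objects? Lynch and Mallmann-Trenn [11] gave a model in which these questions are precise. A concept has $k$ sub-concepts, each of these has $k$ sub-concepts, and so on for $\ell$ levels. A concept must be recognized when, recursively, an $r_2$-fraction of its parts are present. It must not be recognized when, recursively, fewer than an $r_1$-fraction are.

A network with one layer per level solves this problem, and [11] shows how to learn it. In the other direction, [11] proves that one layer cannot handle two levels, for suitable $r_1,r_2$. Its extension to more levels needs a strong assumption about which neurons fire. The authors leave open whether a limit on the number of neurons per layer can replace that assumption.

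This paper settles the question. The answer depends on the gap $\gamma$, which is $r_2-r_1$ up to rounding, and on the number $n\ge k^{\ell+1}$ of neurons per layer.

- If $\gamma$ is below a small constant times $1/\log n$, then all $\ell$ layers are needed. For such gaps, every $\ell$-layer network also contains neurons that represent the intermediate concepts, even if it is only asked to recognize the top one.
- If $\gamma$ is constant, then $\Theta(1+\ell/\log\log n)$ layers are necessary and sufficient. For fixed $\ell$ and large $k$, four layers suffice. For fixed $k$ and $n=k^{\ell+1}$, the answer is $\Theta(\ell/\log\ell)$, however wide the gap is.

**In more detail:** Sections 2 and 3 give the models, and Section 4 states the main theorem. Section 5 constructs shallow networks in the model of [11]. Section 6 gives the lower bounds and the mirroring theorem, for a much larger class of networks in which only the fan-in is limited. Section 7 adds inhibition. The detailed analysis appears in Appendices A and B.

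**Related work:** The closest earlier result is due to Håstad and Goldmann [7], who strengthened a theorem of Yao [18]. They showed that an AND–OR tree of depth $d+1$ on $N$ variables requires size $2^{\Omega(N^{1/(2d)})}$ in depth-$d$ monotone weighted threshold circuits; see also [4]. We follow their general plan, an induction over pairs of input distributions that handles one layer per level. Our inductive step gives $2^{\Omega(N^{1/(d+1)})}$ for the balanced tree, with a constant independent of $d$. This is optimal for that tree up to a logarithmic factor in the exponent. It also bounds fan-in rather than size, and it applies to real-valued neurons.

Klawe et al. [8] proved strong depth hierarchies for monotone formulas with only AND and OR gates. Liu, Baraniuk and Sonkar [9] transferred Yao's theorem to ternary majority trees by fixing inputs. Fixing and duplicating inputs yields AND and OR gates only when the gap is narrow. For wide gaps we adapt the interpolation argument of Baker and Pixley [3]. Moitra, Mossel and Sandon [14] proved $\mathsf{NC}^1$-hardness for a different noisy problem on trees.

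Our upper bound combines standard tools: probabilistic amplification and derandomization [1, 17], and alternation between DNF and CNF. The results on inhibition use Markov's chain argument [12] and a way of saving negations in the spirit of Santha and Wilson [16].

The expressive power of monotone neural networks on real inputs is studied in [2, 13]. Safran [15] proved a depth hierarchy for ReLU networks, also on real inputs. The sequel [10] to [11] treats overlapping concepts and feedback.

## 2 Data Model

### 2.1 Concept hierarchies and support

As in [11], a *concept hierarchy* is a forest of $k$ complete $k$-ary trees of height $\ell\ge1$. Its nodes are *concepts*. Leaves have level $0$, and there are $k^{\ell+1-j}$ concepts at level $j$. An *input* assigns a bit to each leaf.

A leaf is *$r$-supported* if its bit is $1$. A higher concept is $r$-supported if at least $rk$ of its children are. Fix $0<r_1\le r_2\le1$. We call a concept *positive* if it is $r_2$-supported, and *negative* if it is not $r_1$-supported. It may be neither.

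### 2.2 Parameters

Define

$$a=\lceil r_2k\rceil,\qquad b=k-\lceil r_1k\rceil+1,\qquad t=a+b-k\ge1,\qquad \gamma=t/k.$$

A non-leaf concept is positive exactly when at least $a$ children are positive. It is negative exactly when at least $b$ children are negative. The *gap* $\gamma$ satisfies $r_2-r_1<\gamma<r_2-r_1+2/k$.

If $a=k$ or $b=k$, then the AND or the OR of the leaves separates positive from negative, so one layer suffices. We exclude these cases throughout.

**Assumption 2.1.** For a constant $\rho>0$, we have $a,b\le(1-\rho)k$.

It follows that $a,b>\rho k$, that $a,b\ge2$, and that $k\ge3$. Any fixed $0<r_1\le r_2<1$ satisfy the assumption with $\rho=\min(r_1,1-r_2)/2$, for every $k$ for which $a,b<k$.

## 3 Network Model

### 3.1 Basic networks

A *basic network* is a network of [11] with learning switched off. It has layers $0,\dots,d$, where $d\ge1$ is called the number of layers. Each layer has $n\ge k^{\ell+1}$ neurons. The leaves correspond to distinct layer $0$ neurons, and the other layer $0$ neurons are silent.

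A neuron in layer $j\ge1$ has a weight in $[0,1]$ for each neuron in layer $j-1$. It fires if the total weight of those that fired one step earlier reaches a common threshold $\tau$. Activity advances one layer per step, so we regard each neuron as a Boolean function of the input.

With $\tau=1$ and weights in $\{0,1/\theta\}$, a neuron tests whether at least $\theta\ge1$ neurons of a chosen set fire. Thus AND, OR and majority are available.

### 3.2 Excitatory networks

In an *excitatory network*, each layer $0$ neuron holds an input bit or a constant. Edges may go from any layer to any higher layer. A non-input neuron $u$ takes the real value

$$y_u=\sigma_u\Big(\sum_{v\to u}f_{vu}(y_v)\Big),$$

where all $\sigma_u$ and $f_{vu}$ are arbitrary nondecreasing functions. The network has *fan-in* $S\ge1$ if every neuron has at most $S$ incoming neighbors. The number of neurons is unrestricted. A basic network is an excitatory network with fan-in $n$.

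A *readout* of $u$ is a Boolean function $\mathbf 1[y_u\ge\theta]$ of the input, for a real $\theta$.

**Lemma 3.1.** *The readouts of a neuron are monotone and form a finite chain under pointwise order. Every readout of a non-input neuron has the form $\mathbf 1[\sum_g\omega_g g\ge\theta]$, where $\omega_g\ge0$ and $g$ ranges over the readouts of its incoming neighbors.*

*Proof.* Each $y_v$ is monotone and takes finitely many values, which gives the first statement. Telescoping over these values writes $f_{vu}(y_v)$ as a constant plus a nonnegative combination of readouts of $v$. Since $\sigma_u$ is nondecreasing, a threshold on $y_u$ is a threshold on the sum. ∎

## 4 Problem Statement and Main Theorem

**Definition 4.1 (Robust recognition).** A network *recognizes* a concept $c$ if some readout equals $1$ whenever $c$ is positive and $0$ whenever $c$ is negative. It *recognizes the hierarchy* if it recognizes every concept, using distinct neurons for distinct concepts.

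For basic networks this is the definition of [11]. Let $d^*$ be the least number of layers in a basic network that recognizes the hierarchy. Write

$$\kappa(x,y)=\frac{2}{1/\ln x+1/\ln y},\qquad w=\left\lceil\frac4\gamma\ln\frac4\gamma\right\rceil .$$

**Theorem 4.2 (Layer Theorem).** *With constants depending only on $\rho$,*

$$d^*=\Theta\left(\min\left\{\ell,\ 1+\frac{\ell\ln(2/\gamma)}{\ln\ln n}\right\}\right).$$

*Moreover:*

1. *If $\lfloor\min(a,b)/t\rfloor\ge512\ln(3n)$, then $d^*=\ell$.*
2. *For fixed $r_1<r_2$ and fixed $\ell$, we have $d^*\le4$ for all large $k$ and all $n\ge k^{\ell+1}$.*
3. *Fix $k,a,b$ with $a,b\ge2t$. As $n\to\infty$, uniformly in $\ell$,*

$$\big(\kappa(\lfloor a/t\rfloor,\lfloor b/t\rfloor)-o(1)\big)\frac{\ell}{\ln\ln n}-2\ \le\ d^*\ \le\ \big(\min\{\kappa(a,b),\ln w\}+o(1)\big)\frac{\ell}{\ln\ln n}+5.$$

*All the lower bounds hold for excitatory networks with fan-in $n$ that recognize a single level $\ell$ concept.*

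When $r_1=r_2$ we have $t=1$, and both constants in Part 3 equal $\kappa(a,b)$. For example, two-out-of-three recognition with $n=3^{\ell+1}$ takes $(1+o(1))\,\ell/\log_2\ell$ layers. As $\gamma\to0$ with $\rho$ fixed, both constants are $(1+o(1))\ln(1/\gamma)$.

## 5 Algorithms for Recognition

### 5.1 Testing one level

A random Boolean function of the leaves of $c$ is *$\varepsilon$-correct* for $c$ if, on each input for which $c$ is positive or negative, it gives the required answer with probability at least $1-\varepsilon$.

**Definition 5.1 (Test).** A *$(w_1,w_0,T)$-test* consists of:

- a number $\varepsilon\le1/4$;
- a monotone DNF with at most $T$ terms, each with at most $w_1$ variables;
- a monotone CNF with at most $T$ clauses, each with at most $w_0$ variables;
- a rule, possibly random, that assigns a child to each occurrence of a variable.

We require the following of both formulas. If every occurrence is replaced by an independent copy of an $\varepsilon$-correct function for its child, then the result is $\varepsilon$-correct for the parent.

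**Lemma 5.2.** *There is an $(a,b,2^k)$-test, and there is a $(w,w,e^{w^2})$-test.*

*Proof.* For the first test take $\varepsilon=0$. Use one term for each set of $a$ children and one clause for each set of $b$ children. This works because every $a$-set meets every $b$-set.

For the second, take $\varepsilon=\gamma/4$ and assign independent uniform children to the occurrences. Put $p=a/k-\gamma/4\ge3\gamma/4$. An occurrence equals $1$ with probability at least $p$ if the parent is positive. If the parent is negative, this probability is at most $1-b/k+\gamma/4=p-\gamma/2$.

Use $T'=\lceil p^{-w}\ln(4/\gamma)\rceil$ terms with $w$ occurrences each. The error for a positive parent is at most $(1-p^w)^{T'}\le\gamma/4$. The error for a negative parent is at most

$$T'(p-\gamma/2)^w\le2\ln(4/\gamma)\,e^{-\gamma w/2}\le2\ln(4/\gamma)\,(\gamma/4)^2\le\gamma/4.$$

Also $T'\le(4/\gamma)^{w+1}\le e^{w^2}$. The CNF is obtained by exchanging $0$ with $1$ and $a$ with $b$. ∎

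### 5.2 Compressing many levels

We compose the test over a block of levels and expand the result into one DNF or CNF. Alternating the two forms lets adjacent gates merge, so each block costs one layer. Occasional majority votes remove the errors. Appendix A proves the following.

**Theorem 5.3 (Compression Theorem).** *Let $n$ exceed an absolute constant, and suppose there is a $(w_1,w_0,T)$-test with $w_1,w_0\ge2$ and $T\ge3$. Put*

$$\Lambda=\lceil\ln\ln n\rceil,\qquad \mu=\frac{\ln n}{\Lambda^4\ln T},\qquad h_i=\left\lfloor\frac{\ln\mu}{\ln w_i}\right\rfloor,$$

*and suppose $h_0,h_1\ge1$. Then*

$$d^*\le\frac{\ell}{\Lambda^2}+\Big(2+\frac2\Lambda\Big)\frac{\ell}{h_0+h_1}+5.$$

*If also $\ell\le h_1$, then $d^*\le4$.*

*Proof of the upper bounds in Theorem 4.2.* One $a$-out-of-$k$ neuron per concept gives $d^*\le\ell$. Since $\ln w\le4\ln(2/\gamma)$, this proves the general bound when $n$ is bounded or $w>(\ln n)^{1/8}$.

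Otherwise use the second test of Lemma 5.2. For large $n$ we have $\mu\ge\sqrt{\ln n}$, so $h_0=h_1\ge\ln\ln n/(4\ln w)\ge2$. Theorem 5.3 now gives the general bound.

In Part 2, $w$ is bounded and $n\to\infty$, so eventually $h_1\ge\ell$. In Part 3, both tests have fixed parameters, so $h_i=(1-o(1))\ln\ln n/\ln w_i$. We use whichever test is better. ∎

## 6 Lower Bounds

### 6.1 A depth hierarchy for excitatory networks

Let $\mathcal T(m,h)$ be a complete $m$-ary tree of height $h\ge1$, with $m\ge2$, whose levels alternate between AND and OR. Either type may be at the root. The leaves are distinct variables.

**Theorem 6.1 (Depth Hierarchy Theorem).** *Let $m\ge512\ln(3S)$. In an excitatory network with fan-in $S$, no readout in a layer below $h$ computes $\mathcal T(m,h)$. In fact, under one fixed input distribution, every such readout errs with probability at least $1/4$.*

Thus $h$ layers need only fan-in $m$, while $h-1$ layers need fan-in $e^{\Omega(m)}$. For $h\ge3$, fan-in $m^m$ suffices with $h-1$ layers: apply the distributive law to the top two levels and merge gates.

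The proof, in Appendix B, uses two random inputs $Y_c$ and $N_c$ for each node $c$. We first define them on the leaves below $c$.

- If $c$ is a leaf, then $Y_c=1$ and $N_c=0$.
- If $c$ is an AND node, then $Y_c$ uses an independent $Y_i$ below every child $i$. The input $N_c$ uses $N_i$ below one uniformly random child $i$, and ones below the others.
- If $c$ is an OR node, then $N_c$ uses an independent $N_i$ below every child $i$. The input $Y_c$ uses $Y_i$ below one uniformly random child $i$, and zeros below the others.

Every other leaf is set to $1$ if its lowest common ancestor with $c$ is an AND node, and to $0$ otherwise. The tree then evaluates to $1$ on $Y_c$ and to $0$ on $N_c$.

**Proof idea.** Consider a neuron that tries to compute an AND node $c$. It can notice a missing child only through incoming neighbors that fall silent. By induction, neighbors in layers that are too low are unreliable: they often fall silent when the child is present as well. A neighbor that watches many children is therefore almost never active on $Y_c$, and can be discarded. Each remaining neighbor watches only $O(\log S)$ children. The false alarms from different children then add up, and they silence the neuron on $Y_c$.

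### 6.2 Encoding formulas in a hierarchy

An *encoding* of a Boolean function $F(z)$ labels the leaves of a complete $k$-ary tree with Boolean functions of $z$. The root must be positive when $F(z)=1$ and negative when $F(z)=0$. Encodings compose, by replacing each leaf with an encoding of its label. An encoding can be made taller by placing $k$ copies under a new root.

**Lemma 6.2 (Narrow gaps).** *If $\alpha t\le a$, the AND of $\alpha$ variables has an encoding of height $1$ whose labels are variables and constants. If $\beta t\le b$, so does the OR of $\beta$ variables.*

*Proof.* For the AND, give each variable $t$ children. Label $a-\alpha t$ further children $1$ and the remaining $k-a$ children $0$. If all variables are $1$, then $a$ children are positive. Otherwise at least $t+k-a=b$ are negative. The OR is dual. ∎

For a wide gap this lemma gives nothing, since nearly all children must agree with their parent. The next lemma lets each group of children be wrong on a different set of inputs.

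**Lemma 6.3 (All gaps).** *Let $q=\lceil1/\rho\rceil$. Every monotone formula with fan-in two and depth $E$ has an encoding of height $4q^3E$ in which each label is a monotone function of at most $q^2$ variables.*

*Proof.* *Claim:* Every monotone function $F$ of $2q^2$ variables has an encoding of height $4q^3$ with such labels.

*Proof of Claim:* For a set $P$ of assignments, we construct an encoding that is correct on $P$.

Suppose $|P|<q$. For each pair $x,y\in P$ with $F(x)=1$ and $F(y)=0$, monotonicity gives a coordinate where $x$ is $1$ and $y$ is $0$. Let $V$ contain one such coordinate for each pair, so $|V|\le q^2$. Use a single leaf, whose label is $1$ on $z$ exactly when $z|_V\ge x|_V$ for some $x\in P$ with $F(x)=1$. This label agrees with $F$ on $P$.

Suppose $|P|\ge q$. Partition $P$ into sets $P_1,\dots,P_q$, each of size at least $|P|/(2q)$. Partition the children of the root into $q$ groups, possibly empty, each of size at most $k-\max(a,b)$. Assumption 2.1 makes this possible. Under each child in group $i$, place an encoding that is correct on $P\setminus P_i$, padding the heights to be equal. On any $z\in P$, at most one group can be wrong. Hence at least $\max(a,b)$ children are right, and so is the root.

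We start with all assignments. The recursion ends within $4q^3$ steps, since $2^{2q^2}(1-1/(2q))^{4q^3}<1$. *End of proof of Claim.*

We now show by induction on $E$ that the conclusion holds for every monotone function of at most $q^2$ monotone formulas of depth at most $E$. The case $E=0$ is immediate. For $E\ge1$, such a function is a monotone function of at most $2q^2$ formulas of depth at most $E-1$. Apply the Claim, and then apply the inductive hypothesis to each label. ∎

### 6.3 The lower bound for recognition

*Proof of the lower bounds in Theorem 4.2.* Suppose an excitatory network with $d\ge1$ layers and fan-in $n$ recognizes a level $\ell$ concept. We use only that $n\ge9$.

First let $S=\max(n,2^{q^2})$ and $m=\lceil512\ln(3S)\rceil$. The tree $\mathcal T(m,h)$ has a fan-in two formula of depth $h\lceil\log_2m\rceil$. By Lemma 6.3 it has an encoding of height $\ell$ for

$$h=\left\lfloor\frac{\ell}{4q^3\lceil\log_2m\rceil}\right\rfloor.$$

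Two extra layers compute the labels as DNFs, so Theorem 6.1 gives $d+2\ge h$. Hence $4d\ge h+1$, and

$$d=\Omega_\rho(\ell/\ln\ln n).\tag{1}$$

This proves the general bound when $\gamma\ge\rho^2/8$.

Next let $m=\lceil512\ln(3n)\rceil$, and let $\alpha,\beta\ge2$ be integers with $\alpha t\le a$ and $\beta t\le b$. By Lemma 6.2, an AND of $m$ variables has an encoding of height $x=\lceil\ln m/\ln\alpha\rceil$. An OR has one of height $y=\lceil\ln m/\ln\beta\rceil$. The labels are variables and constants, so no extra layers are needed. Theorem 6.1 gives

$$d\ge\left\lfloor\frac{\ell}{\max(x,y)}\right\rfloor\qquad\text{and}\qquad d\ge2\left\lfloor\frac{\ell}{x+y}\right\rfloor.\tag{2}$$

If $\gamma<\rho^2/8$, take $\alpha=\beta=\lfloor\rho/\gamma\rfloor\ge\sqrt{2/\gamma}$. Then $x\le1+2\ln m/\ln(2/\gamma)$ and $d\ge\max\{1,\ell/(2x)\}$. This completes the general bound.

For Parts 1 and 3, take $\alpha=\lfloor a/t\rfloor$ and $\beta=\lfloor b/t\rfloor$ in (2). In Part 1 we have $x=y=1$. In Part 3 we have $x+y=(2+o(1))\ln\ln n/\kappa(\alpha,\beta)$. ∎

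These bounds also apply to recognition *time* in synchronous excitatory networks with feedback or lateral edges. If each step depends only on the previous one, then $d$ steps unroll into $d$ layers with the same fan-in.

### 6.4 Depth-optimal networks mirror the hierarchy

A motivating thesis of [11] is that the structure of a concept reappears in its neural representation. The next theorem shows that a form of this is forced by minimizing depth. It is proved in Appendix B.

**Theorem 6.4 (Mirroring Theorem).** *Let $0<\eta\le1/4$, let $K=24\eta^{-3}\ln(S/\eta)$, and let $m\ge K/\eta$. Suppose a readout of an excitatory network with $h$ layers and fan-in $S$ computes $\mathcal T(m,h)$. Then there are a subtree $\mathcal R$ of non-leaf nodes, containing the root, and a map $rep$ from $\mathcal R$ to neurons, with these properties.*

1. *Each $c\in\mathcal R$ of level at least $2$ has more than $(1-3\eta)m$ children in $\mathcal R$.*
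2. *The layer of $rep(c)$ equals the level of $c$.*
3. *If $i\in\mathcal R$ is a child of $c$, there is an edge from $rep(i)$ to $rep(c)$.*
4. *Each neuron represents fewer than $K$ children of any one node.*
5. *The neuron $rep(c)$ has a readout $G$ such that, for a uniformly random child $i$ of $c$, the events $G(Y_i)=1$ and $G(N_i)=0$ each have probability at least $1-\eta$.*

Part 5 gives the sense in which $rep(c)$ represents $c$: it reports the value of $c$ when a random child decides that value. We do not claim that it computes $c$ on all inputs.

Suppose $\min(a,b)\ge mt$, and consider an $\ell$-layer network that recognizes a level $\ell$ concept. The theorem applies to every encoding of $\mathcal T(m,\ell)$ given by Lemma 6.2. When $t=1$, the nodes of the encoded tree are individual concepts, and the $m$ children used at each node are arbitrary. Choose them uniformly at random, so that a uniform level $j$ node is a uniform level $j$ descendant. By averaging, at least a $(1-3\eta)^{\ell-j}$ fraction of all level $j\ge1$ descendants are represented in layer $j$, each relative to some such encoding.

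## 7 Extension to Inhibition

We now allow some non-input neurons to be *inhibitory*. They take values in $\{0,1\}$, and the functions on their outgoing edges may be decreasing. In this section $k,a,b$ are fixed.

**Theorem 7.1 (Limited Inhibition Theorem).** *Suppose a network with $d$ layers, fan-in $S\ge9$, and at most $I$ inhibitory neurons per layer recognizes the hierarchy. Then*

$$d=\Omega\left(\frac{\ell}{\ln\ln S+\ln(I+1)}\right).$$

*Proof.* We may assume $\ell\ge2$. List the $Q\ge k^{\ell/2}$ concepts of level $\lfloor\ell/2\rfloor$. If $(I+1)^d>Q$ we are done, so suppose otherwise.

Let $x^i$ turn on exactly the leaves of the first $i$ concepts, so that $x^0\le\dots\le x^Q$. The *box* of a run of consecutive points is the set of inputs between its first and last points.

Begin with the whole sequence. Suppose the inhibitory neurons below layer $j$ are constant on the box of the current run. Then the layer $j$ neurons are monotone on that box, so each inhibitory one changes value at most once along the run. These changes cut the run into at most $I+1$ pieces. Keep the longest. By monotonicity, the inhibitory neurons in layer $j$ are constant on its box.

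After $d$ layers, at least $(Q+1)/(I+1)^d>1$ points remain. So for some $i$, all inhibitory neurons are constant between $x^{i-1}$ and $x^i$. On that box the network is excitatory and recognizes the $i$th concept. Now apply (1). ∎

For $S=n=k^{\Theta(\ell)}$, polylogarithmically many inhibitory neurons per layer therefore leave the answer at $\Theta(\ell/\log\ell)$. Even $n^{o(1)}$ of them cannot give constant depth. Extending the latter statement to polynomially many is equivalent to a major open problem.

**Theorem 7.2.** *The following are equivalent.*

1. *Nonuniform $\mathsf{TC}^0$ equals nonuniform $\mathsf{NC}^1$.*
2. *Threshold networks with signed weights, constant depth and $k^{O(\ell)}$ neurons recognize the hierarchy.*
3. *For every $\varepsilon>0$, there are such networks in which negative weights occur only on edges leaving inhibitory neurons, with at most $k^{\varepsilon\ell}$ inhibitory neurons per layer.*

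*Proof.* Clearly 3 implies 2. Assume 2. An $\mathsf{NC}^1$ function of $N$ bits is a monotone formula of depth $O(\log N)$ in its literals. By Lemma 6.3 it has an encoding of height $O(\log N)$ with labels of constant size. It therefore has threshold circuits of constant depth and polynomial size. Such circuits compute only $\mathsf{TC}^0$ functions, whatever their weights [6]. This gives 1.

Assume 1. Whether a concept is positive is an $\mathsf{NC}^1$ function of the leaves. So it has constant-depth majority circuits of polynomial size, with negations only at the inputs. It remains to supply the negated inputs.

Write the number $|x|$ of ones in base $B=\lceil k^{\varepsilon\ell}\rceil$, using $O(1+1/\varepsilon)$ digits. Compute one digit per layer, starting with the most significant. The digit is represented in unary by $B-1$ inhibitory neurons. The $i$th of these tests whether $|x|$, minus the contribution of the earlier digits, is at least $i$ times the current place value. After the last digit, $-|x|$ is available as a weighted sum of inhibitory neurons. Finally, $x_i=0$ exactly when $\sum_{j\ne i}x_j-|x|\ge0$. ∎

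## 8 Conclusions and Future Work

We have determined, up to constant factors, the number of layers needed for robust recognition. One layer can absorb about $\log\log n/\log(2/\gamma)$ levels of a hierarchy. When the gap is small enough, every level needs its own layer, and that layer must contain representations of the level's concepts.

**Leading constants:** For fixed $t>1$, our upper and lower constants need not agree. We do not know the true constant, or whether real-valued neurons change it. Our absolute constants are not optimized, and the savings in Section 5 are asymptotic.

**Learning:** The shallow networks are constructed with knowledge of the hierarchy. Can a local rule such as Oja's learn a network with $o(\ell)$ layers?

**Representations:** Theorem 6.4 assumes exactly optimal depth. How much of the mirroring survives when a few extra layers are allowed?

## Appendix A: Analysis of the Shallow Networks

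Both appendices use the standard Hoeffding and Chernoff bounds [5]. If $X$ is a sum of $R$ independent indicators and $\lambda\ge0$, then

$$\Pr[X\ge\mathbb EX+\lambda R]\le e^{-2\lambda^2R},\qquad \Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}.$$

In this appendix we use the notation of Theorem 5.3.

### A.1 A single concept

**Lemma A.1.** *Divide the levels of a tree of height $H$, from the top, into $g$ blocks whose heights are alternately at most $h_1$ and at most $h_0$. Then the root is recognized by $g+2$ layers of AND, OR and majority gates, with edges only between consecutive layers. Each layer has at most $8k^H(\mu T^\mu)^g$ gates.*

*Proof.* Compose the test through all $H$ levels, using its DNF in odd blocks and its CNF in even blocks. The resulting random formula is $1/4$-correct for the root.

Expand an odd block of height $h\le h_1$ by the distributive law. The result is a DNF with at most

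$$T^{1+w_1+\dots+w_1^{h-1}}\le T^{w_1^h}\le T^\mu$$

terms, each with at most $w_1^h\le\mu$ variables. Expand the even blocks into CNFs in the same way. Duplicate subformulas where needed, keeping their random choices, so that the function is unchanged.

The formula now has at most $(\mu T^\mu)^g$ leaves. At each block boundary two gates of the same type meet, and we merge them. Every path from the root to a leaf then has $g+1$ gates. No layer has more gates than the formula has leaves.

Take a majority vote of $8k^H$ independent copies. On each positive or negative input, the vote errs with probability at most $e^{-k^H}$. There are only $2^{k^H}$ inputs, so some choice of the copies never errs. ∎

### A.2 Proof of Theorem 5.3

Recognize the first $j_0=\lceil\ell/\Lambda^2\rceil$ levels directly, with one layer per level. Handle the rest in stages of $\Lambda(h_0+h_1)$ levels, where the last stage may be shorter.

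A stage starts with neurons for all concepts of some level $j\ge j_0$, in a common layer. Treat their outputs as leaves. A higher concept that is positive or negative on the original input has the same status on these outputs, by induction on its level.

Apply Lemma A.1 in parallel to every concept in the stage, using as few blocks as possible. Then $g\le2\Lambda$. The concepts at the top of the stage finish in a common layer, and the others finish no later.

There are $k^{\ell+1-j-H}$ concepts at level $j+H$. So each layer of the stage uses at most

$$8\ell\,k^{\ell+1-j_0}(\mu T^\mu)^{2\Lambda}$$

neurons. Since $j_0/(\ell+1)\ge1/(2\Lambda^2)$, we have $k^{\ell+1-j_0}\le n^{1-1/(2\Lambda^2)}$. The logarithm of the remaining factors is at most

$$\ln(8\ell)+4\Lambda\mu\ln T\le\ln(8\log_2n)+\frac{4\ln n}{\Lambda^3}\le\frac{\ln n}{2\Lambda^2}$$

for large $n$. Thus $n$ neurons per layer suffice, and we have a basic network.

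A full stage uses $2\Lambda+2$ layers. A final stage of $H$ levels uses at most $2H/(h_0+h_1)+4$. Adding $j_0\le\ell/\Lambda^2+1$ gives the stated bound.

If $\ell\le h_1$, then $\ell\le\Lambda/\ln2\le\Lambda^2$, so $j_0=1$. One block covers the remaining levels, for a total of at most four layers. ∎

## Appendix B: Analysis of the Lower Bounds

Fix $\mathcal T(m,h)$, an excitatory network on its variables with fan-in $S$, and a number $0<\eta\le1/2$. For $0<\delta<1$, put

$$K(\delta)=8\eta^{-3}\ln(2S/\delta).$$

### B.1 Detection

For a monotone Boolean function $g$ and an AND node $c$, define

$$\mathrm{all}_c(g)=\Pr[g(Y_c)=1],\qquad \mathrm{one}_c(g)=\Pr[g(N_c)=0].$$

For an OR node, exchange the two right-hand sides. A leaf is given the type opposite to that of its parent. These are the success probabilities of $g$ when all children matter and when one child decides.

For every non-leaf node $c$, with $i$ ranging over its children,

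$$\mathrm{one}_c(g)=\frac1m\sum_i\mathrm{all}_i(g),\qquad \mathrm{all}_c(g)\le\prod_i\mathrm{one}_i(g).\tag{3}$$

Indeed, let $c$ be an AND node. Then $N_c$ is the uniform mixture of the $N_i$. Also, $Y_c$ is the coordinatewise minimum of independent inputs $Y_i$, so $g(Y_c)=1$ implies $g(Y_i)=1$ for every $i$. The OR case is dual.

**Definition B.1 (Detection).** The function $g$ *$\delta$-detects* a non-leaf node $c$ if $\mathrm{one}_c(g)>1-\eta$ and $\mathrm{all}_c(g)>\delta$. It is *$\delta$-useful* at $c$ if $\mathrm{all}_c(g)>\delta/(2S)$.

### B.2 What one layer can do

**Lemma B.2 (One-Layer Lemma).** *Let $c$ have level at least $2$. Let $G$ be a readout of a non-input neuron $u$, with $\mathrm{all}_c(G)>\delta$. Let $J$ be a set of children of $c$ such that, for every $i\in J$:*

1. *$\mathrm{all}_i(G)>S\delta$.*
2. *No readout of an incoming neighbor of $u$ both is $\delta$-useful at $c$ and $\delta$-detects $i$.*

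*Then $|J|<K(\delta)$.*

*Proof.* By Lemma 3.1, $G=\mathbf 1[\sum_g\omega_gg\ge\theta]$, where $\omega_g\ge0$ and the monotone functions $g$ lie in at most $S$ chains. This form is preserved when all inputs and all functions are complemented, an operation that exchanges AND with OR. So we may assume that $c$ is an AND node.

Within a chain, the events that the functions equal $1$ are nested, as are the events that they equal $0$. A union bound over events of either kind therefore costs only a factor $S$.

Suppose that $|J|\ge K(\delta)$, and put $s=\eta^{-1}\ln(2S/\delta)$. Let $U$ consist of the functions $g$ that are $\delta$-useful at $c$. Define the *slack* and the *deficit* by

$$\Delta=\sum_{g\in U}\omega_g-\theta,\qquad D(x)=\sum_{g\in U}\omega_g\,(1-g(x)).$$

If $G(x)=0$, then $D(x)>\Delta$. Conversely, if $D(x)>\Delta$ and every function outside $U$ vanishes at $x$, then $G(x)=0$.

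Say that $g\in U$ *watches* $i\in J$ if $\Pr[g(N_i)=0]>\delta$. In that case Condition 2 gives

$$\Pr[g(Y_i)=0]\ge\eta.\tag{4}$$

Let $W_i$ be the total weight of the functions that watch $i$.

*Claim 1:* Each $g\in U$ watches fewer than $s$ children.

*Proof of Claim 1:* If $g$ watches $r$ children, then (3) and (4) give

$$e^{-\eta s}=\frac{\delta}{2S}<\mathrm{all}_c(g)\le(1-\eta)^r\le e^{-\eta r}.$$

*Claim 2:* $W_i>\Delta$ for every $i\in J$.

*Proof of Claim 2:* With probability at least $1-S\delta$, every $g\in U$ that does not watch $i$ equals $1$ on $N_i$. By Condition 1, $G(N_i)=0$ with probability greater than $S\delta$. So both events hold for some outcome $x$. For that outcome, $\Delta<D(x)\le W_i$.

*Claim 3:* $\Pr[D(Y_c)\le\Delta]\le\delta/2$.

*Proof of Claim 3:* This is trivial if $\Delta<0$, so assume $\Delta\ge0$. Realize $Y_c$ as the minimum of independent inputs $Y_i$. For $i\in J$, let $Z_i$ be the total weight of the functions that watch $i$ and vanish on $Y_i$.

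The $Z_i$ are independent, and $0\le Z_i\le W_i$. By (4), $\mathbb EZ_i\ge\eta W_i$. It follows that

$$\Pr[Z_i\ge\eta W_i/2]\ge\eta/2.$$

Let $X$ count the $i\in J$ for which $Z_i\ge\eta W_i/2$. Then $\mathbb EX\ge\eta|J|/2\ge4s/\eta$. The Chernoff bound gives

$$\Pr[X<2s/\eta]\le e^{-s/(2\eta)}\le e^{-\eta s}\le\delta/2.$$

A function that vanishes on $Y_i$ also vanishes on $Y_c$. By Claim 1, each function is counted in fewer than $s$ of the $Z_i$. So when $X\ge2s/\eta$, Claim 2 gives

$$s\,D(Y_c)\ge\sum_{i\in J}Z_i>\frac{2s}{\eta}\cdot\frac{\eta\Delta}{2}=s\Delta.$$

*End of proof of Claim 3.*

Finally, some function outside $U$ equals $1$ on $Y_c$ with probability at most $S\cdot\delta/(2S)=\delta/2$. Together with Claim 3, this gives $\Pr[G(Y_c)=1]\le\delta$, a contradiction. ∎

**Lemma B.3 (Descent).** *Assume $(1-\eta-S\delta)m\ge K(\delta)$. Suppose a readout $G$ of a neuron $u$ $\delta$-detects a node $c$ of level $j\ge1$. Then:*

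1. *If $j\ge2$, more than $(1-\eta-S\delta)m-K(\delta)$ children of $c$ are $\delta$-detected by readouts of incoming neighbors of $u$ that are $\delta$-useful at $c$.*
2. *The layer of $u$ is at least $j$.*

*Proof.* First, $u$ is not an input neuron. A constant, or a variable that is not below $c$, has the same fixed value on $Y_c$ and $N_c$, so one of its two success probabilities is zero. A variable below $c$ has $\mathrm{one}_c\le1/m\le1-\eta$.

By (3), the average of $\mathrm{all}_i(G)$ over the children exceeds $1-\eta$. So more than $(1-\eta-S\delta)m$ children have $\mathrm{all}_i(G)>S\delta$. By Lemma B.2, fewer than $K(\delta)$ of these lack the required readout. This proves Part 1.

Part 2 follows by induction on $j$. The case $j=1$ holds because $u$ is not an input neuron. For $j\ge2$, Part 1 gives at least one child that is $\delta$-detected in a lower layer than that of $u$. ∎

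### B.3 Proof of Theorem 6.1

Take $\eta=1/2$ and $\delta=1/(4S)$. Then

$$(1-\eta-S\delta)m=m/4\ge128\ln(3S)\ge64\ln(8S^2)=K(\delta).$$

By Lemma B.3, a readout in a layer below $h$ does not $\delta$-detect the root $c$. It therefore errs with probability at least $1/2$ on $Y_c$ or on $N_c$. On their equal mixture it errs with probability at least $1/4$. ∎

### B.4 Proof of Theorem 6.4

Take $\delta=\eta/S$ and $\delta'=\delta/(2S)$. Then

$$K(\delta)\le K(\delta')=8\eta^{-3}\ln(4S^3/\eta)\le K\le\eta m.$$

So Lemma B.3 applies with both $\delta$ and $\delta'$.

We build $\mathcal R$ from the top. Each $c\in\mathcal R$ receives a readout $G_c$ that $\delta$-detects it, and $rep(c)$ is the neuron of that readout. The root receives the readout that computes the tree, which lies in layer $h$ by Lemma B.3.

Suppose $c$ has level $j\ge2$ and $rep(c)$ lies in layer $j$. Add the children supplied by Lemma B.3, together with their readouts, which are $\delta$-useful at $c$. There are more than $(1-2\eta)m-K\ge(1-3\eta)m$ of them. Their neurons are incoming neighbors of $rep(c)$ and lie in layers at least $j-1$, hence in layer exactly $j-1$. This proves Parts 1–3.

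For Part 4, assume by duality that $c$ is an AND node. Let $v$ represent a nonempty set $J$ of its children. Let $g$ be the pointwise smallest of the readouts $G_i$, $i\in J$. Then $\mathrm{all}_c(g)>\delta'$, because $g$ is $\delta$-useful at $c$. For each $i\in J$,

$$\mathrm{all}_i(g)=\Pr[g(N_i)=0]\ge\Pr[G_i(N_i)=0]>\delta>S\delta'.$$

The incoming neighbors of $v$ lie in layers at most $j-2$. By Lemma B.3, none of their readouts $\delta'$-detects a child of $c$. Applying Lemma B.2 to $g$ with parameter $\delta'$ gives $|J|<K(\delta')\le K$.

For Part 5, the two probabilities are the averages of $\mathrm{all}_i(G_c)$ and of $\mathrm{one}_i(G_c)$ over the children $i$ of $c$. By (3), the first average equals $\mathrm{one}_c(G_c)>1-\eta$. By (3) and the inequality of arithmetic and geometric means, the second is at least

$$\mathrm{all}_c(G_c)^{1/m}>\delta^{1/m}\ge1-\frac{\ln(S/\eta)}{m}\ge1-\eta.\qquad∎$$
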